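\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\TD}{\mathit{TD}}
\newcommand{\TS}{\mathit{TS}}

\begin{document}

\title{A Square-Root Law for Teaching in Universal Languages, with and without Curricula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Square-Root Law for Teaching}
\institute{}
\maketitle

\begin{abstract}
We determine how many examples are needed to teach a learner that returns the shortest compatible program. In every optimal universal language, each total concept of Kolmogorov complexity at most $n$ can be taught with $O(2^{n/2})$ examples, and a constant fraction of these concepts need $\Omega(2^{n/2})$. We then let the learner keep its earlier programs in a library, and study {\em truthful curricula}, whose lessons contain only examples of the final target. For Boolean concepts with $n$-bit descriptions in any computable family, $k$ lessons bring the cost down to $2^{n/(2k)}$, up to a factor polynomial in $n$, for all $k$ up to order $\sqrt{n/\log n}$. This is optimal in the worst case. With $n/\log n$ lessons the cost is polynomial, so true examples of a concept can teach it exponentially faster when they are arranged in lessons. We also bound {\em interposition}: if a concept has teaching size $s$ and its first program obeys a fixed computable time bound, then $s^{O(1)}$ examples teach it in any optimal language and with any library of a given size.

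\keywords{Machine teaching \and Teaching size \and Kolmogorov complexity \and Curricula}
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a {\em teacher} wants to convey a computable function by input-output examples, and that the {\em learner} follows Occam's razor: it answers with the shortest program that fits them. This is the basic protocol of machine teaching for universal languages \cite{balbach,finite,telle}. Its cost is measured by the number of examples, the {\em teaching dimension} $\TD$, or by their total length in bits, the {\em teaching size} $\TS$. In the experiments of Telle, Hern\'andez-Orallo and Ferri \cite{telle}, the examples were usually shorter than the program they taught.

Garcia-Piqueras and Hern\'andez-Orallo \cite{conditional} raised two questions about this protocol. (1) {\em How does the cost of teaching a concept $c$ depend on its Kolmogorov complexity $K(c)$?} (2) {\em How does the theory extend to optimal curricula, where the learner reuses what it has been taught?} For the first, they proved $K(c)\le\TS(c)+O(1)$. For the second, they defined teaching size conditional on a library and gave a search procedure for curricula. They also discovered {\em interposition}: a library can make a concept harder to teach.

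Both questions have lacked a quantitative answer. To our knowledge, the only general upper bound on the teaching dimension spends one example on each earlier program, which gives $\TD(c)<2^{K(c)+1}$ \cite{finite}. Later work in this line concerns the assignment of witness sets to representations \cite{ferri,havardstun}. The value of ordering lessons has long been recognised \cite{rivest,bengio}, and has been shown in experiments with library-based program learners \cite{magiera}, but we know of no bound on what a given number of lessons can save in a universal language. The recent lower bounds for recursive teaching \cite{benevides,hanneke} are in terms of the VC dimension, which is infinite here.

Our first group of results answers question (1) for total concepts. Theorems \ref{th:upper} and \ref{th:lower} show that, among concepts of complexity at most $n$, both the largest and the average teaching dimension are
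\[
\Theta(2^{n/2}).
\]
The average teaching size is therefore exponential in $n$, and the experimental finding above does not persist as programs grow. The hard concepts are as plain as ``the input equals $z$''.

Our second group of results concerns question (2). Theorem \ref{th:interposition} shows that, for concepts whose first program is time-bounded, interposition cannot turn a small teaching size into a superpolynomial number of examples. We then ask how much a library can help. We forbid the teacher to dictate the program, by requiring every example in every lesson to be a true example of the final target. Theorems \ref{th:currlower} and \ref{th:currupper} give the following worst-case costs for Boolean concepts with $n$-bit descriptions.

\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Number of lessons & Total number of examples\\
\hline
$1$ & $\Theta(2^{n/2})$\\
$k\le\varepsilon\sqrt{n/\log n}$ & $2^{n/(2k)\pm O(\log n)}$\\
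any $k\le n$ & between $2^{n/(2k)-O(\log n)}$ and $2^{n/k+O(\log n)}$\\
$k\ge n/\log n$ & $n^{O(1)}$\\
\hline
\end{tabular}
\end{center}

The closest combinatorial precedent is due to Kushilevitz, Linial, Rabinovich and Saks \cite{klrs}. They showed that in a class of $M$ concepts the {\em average} witness set has $O(\sqrt M)$ examples, and that projective planes attain this. Our lower bound for one lesson uses their idea of points and lines. Our upper bound holds for {\em every} total concept, which is false for a general ordered class: the empty set, placed after $M-1$ singletons, needs $M-1$ examples. In a universal language such exceptions are rare and can be enumerated. They therefore have short programs, and cannot come late in the order. The exponential cost comes from the razor itself, since a learner that follows the majority of $2^n$ total candidates needs at most $n$ corrections \cite{barzdin}.

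\section{Notation and background}\label{sec:notation}

Let $\Sigma=\{0,1\}^*$, listed as $x_0,x_1,\dots$ by length and then lexicographically. We write $D_r$ for the strings of length at most $r$, and $D_\infty=\Sigma$. Logarithms are in base $2$. A {\em concept} is a partial computable function from $\Sigma$ to $\Sigma$. It is {\em Boolean} if it is total and has values in $\{0,1\}$. Our targets are total, but the learner searches through all programs, including those that fail to halt.

An {\em example} is a pair $\langle x,o\rangle\in\Sigma\times\Sigma$, and it is an example {\em of} $c$ if $c(x)=o$. An {\em example set} is a finite set of examples with distinct inputs. Two example sets {\em contradict} each other if they give different outputs to some input. A {\em table} is an example set whose inputs are $x_0,\dots,x_{N-1}$ for some $N\ge0$. The size $\delta(S)$ is the length of $S$ in a fixed computable code, such as the Elias code of \cite{conditional}. We only use that $\delta(S)$ is at least $\sum(|x|+1)$ and at most $O(1+\sum(|x|+|o|+1))$, with sums over the examples in $S$.

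A {\em library} $B$ is a finite list of programs, called {\em primitives}, and $L_B$ is the language $L$ with calls to $B$. We regard every binary string as a program of $L_B$; ill-formed ones never halt. The length of $p$ is $\ell(p)$, and $\prec$ orders programs by length and then lexicographically. An example $\langle x,o\rangle$ {\em refutes} $p$ unless $p$ halts on $x$ with output $o$. A program is {\em compatible} with $S$ if no example of $S$ refutes it. The learner is
\[
\Phi(S|B)=\text{the $\prec$-first program of $L_B$ compatible with $S$}.
\]
A {\em witness set} for $c$ is a set $S$ of examples of $c$ such that $\Phi(S|B)$ computes $c$. Equivalently, $S$ refutes every program that precedes the first program for $c$. The length of that first program is $K(c|B)$. The least $|S|$ and the least $\delta(S)$ over all witness sets are $\TD(c|B)$ and $\TS(c|B)$. We omit $B$ when it is empty.

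In \cite{telle,conditional} the learner runs programs under a time bound $\mathsf f$. That learner returns $\Phi(S|B)$ as soon as $\mathsf f$ lets this program finish on the inputs of $S$. Hence every witness set or curriculum constructed below works for all sufficiently large $\mathsf f$. Our lower bounds hold whenever $\mathsf f$ is large enough to run the simple total programs displayed in their proofs.

A statement about exponents requires the language to be optimal in the usual sense of Kolmogorov complexity \cite{livitanyi}. An {\em interpreter} is a Turing machine that receives a description $d\in\Sigma$, an input $x$, and access to a list of $j\ge0$ primitives. It cannot read their code, but it may run each of them on any input for any chosen number of steps.

\begin{definition}\label{def:optimal}
The language $L$ is {\em optimal} if the following conditions hold.
\begin{enumerate}
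\item Some interpreter, given all the primitives of any library $B$ and a program $p$ as its description, computes the function of $p$ in $L_B$.
\item For each interpreter $V$ there is a constant $a_V$ such that, for every library $B$, the function computed by $V$ from a description $d$ and $j$ primitives of $B$ has a program in $L_B$ of length at most
\[
|d|+a_V\bigl(1+j\log(|B|+1)\bigr).
\]
\end{enumerate}
\end{definition}

The term $j\log(|B|+1)$ pays for $j$ static calls, as in \cite{conditional}. For instance, $L$ is optimal if a program consists of a self-delimiting interpreter, a self-delimiting list of calls and a description. {\em All languages are assumed optimal unless stated otherwise}, and constants may depend on them. We put
\[
\Gamma(k)=(k+2)^{k+1},
\]
so that access to a whole library of $k$ primitives costs $O(\log\Gamma(k))$ bits. When a description consists of several numbers, all but the last are written in a self-delimiting code of logarithmic length.

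The ability to interrupt a call matters only for partial primitives. If all primitives are total, the proofs in Sections \ref{sec:one} and \ref{sec:conditional} need only {\em plain} calls, which wait for an answer. Section \ref{sec:plain} treats curricula with plain calls.

\section{Teaching and complexity: the square-root law}\label{sec:one}

We first ask what can stop a teacher from refuting many programs at once. The obstacle is a large set of programs that are nearly unanimous, and right, on each example.

\begin{definition}
Fix a library $B$ and a length $\ell$, and let $M=2^{\ell+1}$. An {\em $\ell$-crowd} for an example set $E$ is a set $R$ of at least $\sqrt M$ programs of $L_B$, each of length at most $\ell$, such that every example of $E$ refutes at most $|R|^2/(16M)$ members of $R$.
\end{definition}

If $E$ has an $\ell$-crowd, an interpreter with access to $B$ can confirm this in finite time. It runs all programs of length at most $\ell$ on the inputs of $E$ in parallel, and waits until some $R$ has shown enough correct outputs. It never has to recognise that a program does not halt.

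\begin{lemma}\label{lem:thin}
Let $E$ be an example set, $p=\Phi(E|B)$, $\ell=\ell(p)$ and $M=2^{\ell+1}$. There is $S\subseteq E$ with $\Phi(S|B)=p$ and $|S|<M$. If $E$ has no $\ell$-crowd, there is such an $S$ with $|S|\le18\sqrt M$.
\end{lemma}
\begin{proof}
We must refute the programs that precede $p$. There are fewer than $M$, and each is refuted by some example of $E$. This proves the first claim.

Suppose that $E$ has no $\ell$-crowd. While the number $t$ of unrefuted predecessors is at least $\sqrt M$, some example of $E$ refutes more than $t^2/(16M)$ of them, and we add it to $S$. Let $t_1>\dots>t_m\ge\sqrt M$ be the values of $t$ at the start of these rounds. For $i<m$,
\[
\frac1{t_{i+1}}-\frac1{t_i}\ \ge\ \frac{t_i-t_{i+1}}{t_i^2}\ >\ \frac1{16M}.
\]
Thus $(m-1)/(16M)\le1/\sqrt M$, that is, $m\le16\sqrt M+1$. Fewer than $\sqrt M$ predecessors remain, and we refute them one at a time. \qed
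\end{proof}

The next lemma says that crowds are scarce. It is an instance of Johnson's bound for sets with small intersections \cite{johnson}.

\begin{lemma}\label{lem:few}
Fix $B$ and $\ell$, and let $M=2^{\ell+1}$. A collection of pairwise contradicting example sets, each with an $\ell$-crowd, has at most $8\sqrt M$ members.
\end{lemma}
\begin{proof}
Choose a crowd for each member. For a power of two $T$, let $E_1,\dots,E_w$ be members whose crowds have size in $[T,2T)$. Let $R_i$ consist of exactly $T$ programs from the crowd of $E_i$. For $i\ne j$, the sets $E_i$ and $E_j$ give different outputs to some input, and every program is refuted by one of these two examples. Hence
\[
|R_i\cap R_j|\le2\cdot\frac{(2T)^2}{16M}=\frac{T^2}{2M}.
\]
Let $\deg(p)$ count the sets $R_i$ that contain $p$. By the Cauchy--Schwarz inequality,
\[
(wT)^2=\Bigl(\sum_p\deg(p)\Bigr)^2\le M\sum_{i,j}|R_i\cap R_j|\le MwT+\frac{w^2T^2}{2}.
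\]
So $w\le2M/T$. Only powers of two $T>\sqrt M/2$ occur, and summing over them gives the bound. \qed
\end{proof}

We now turn scarcity into a short program. The method of naming the branches of a narrow enumerable tree goes back to \cite{loveland,chaitin}.

\begin{theorem}\label{th:upper}
There is a constant $A$ with the following property. Let $B$ be a library of $k$ primitives, $E$ a table, and $\ell$ the length of $\Phi(E|B)$. Then some $S\subseteq E$ satisfies $\Phi(S|B)=\Phi(E|B)$ and
\[
|S|\le\max\{26\cdot2^{\ell/2},\ \Gamma(k)^A\}.
\]
In particular, $\TD(c|B)\le\max\{26\cdot2^{K(c|B)/2},\Gamma(k)^A\}$ for every total concept $c$.
\end{theorem}
\begin{proof}
Let $M=2^{\ell+1}$. If $E$ has no $\ell$-crowd, Lemma \ref{lem:thin} gives $|S|\le18\sqrt M\le26\cdot2^{\ell/2}$.

Otherwise, consider all the tables that have an $\ell$-crowd. A crowd for a table is also a crowd for its initial segments, so these tables form a tree under extension. An interpreter with access to $B$ can enumerate the tree from $\ell$, listing parents before their children. Two tables, neither of which extends the other, contradict each other. By Lemma \ref{lem:few}, the part listed at any moment has at most $8\sqrt M$ leaves.

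Label the tables as they appear. The root has label $1$. The first listed child of a table inherits its label, and each later child receives the least unused label. The tables with a given label form a chain. The number of labels in use always equals the number of leaves, so no label exceeds $8\sqrt M$.

Consider the interpreter that, given $\ell$, a label and an input $x$, waits for a table with that label which contains the input $x$, and returns the output recorded there. With the label of $E$, it computes a function compatible with $E$. No program compatible with $E$ is shorter than $\ell$, so
\[
\ell\le\ell/2+O(\log(\ell+2))+O(\log\Gamma(k)).
\]
Hence $\ell=O(\log\Gamma(k))$, and the first claim of Lemma \ref{lem:thin} gives $|S|<2^{\ell+1}\le\Gamma(k)^A$.

For the last statement, take a table of $c$ that is long enough to refute every predecessor of the first program for $c$. \qed
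\end{proof}

{\em Can the exponent be improved?} For $z\in\{0,1\}^n$, the {\em point concept} $\chi_z$ outputs $1$ on $z$ and $0$ elsewhere. We say that a program {\em captures} $z$ if it agrees with $\chi_z$ on all inputs of length $n$. This is weaker than computing $\chi_z$.

\begin{theorem}\label{th:lower}
There is a constant $e$ such that the following holds for every library $B$ and every even $n\ge2e$. For at least half of the strings $z\in\{0,1\}^n$, if $S$ consists of examples of $\chi_z$ and $\Phi(S|B)$ captures $z$, then $S$ has at least $2^{n/2-e}$ examples with inputs of length $n$.
\end{theorem}
\begin{proof}
Write $n=2a$ and identify $\{0,1\}^n$ with the plane over the field of $2^a$ elements, built from the first irreducible polynomial of degree $a$. Let $e=2^i$, with $i$ fixed below. Consider the lines whose slope begins with $e$ zero bits. Such a line is described by $1^i0$, followed by the other $a-e$ bits of the slope and the $a$ bits of the intercept. A single interpreter $V$, independent of $i$, recovers $e$ and $a$ from this description. It outputs $1$ on the points of the line and $0$ on all other strings. Fix $i$ with $2^i\ge i+3+a_V$. Then each of these lines has a program of length at most
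\[
n-2^i+i+1+a_V\le n-2.
\]

There are fewer than $2^{n-1}$ programs of length at most $n-2$, and each captures at most one string of length $n$. So at least half of the strings $z$ are captured by none of them. For such a $z$, if $\Phi(S|B)$ captures $z$, then $S$ refutes the programs of all the $2^{a-e}$ chosen lines through $z$. A line through $z$ differs from $\chi_z$ only at its other points, and two such lines share none of these. Each line therefore needs its own example. \qed
\end{proof}

\begin{corollary}\label{cor:law}
Among the total concepts with $K(c)\le n$, the maximum and the mean of $\TD(c)$ are $\Theta(2^{n/2})$. The mean of $\TS(c)$ is $\Omega(n2^{n/2})$.
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{th:upper}. There are fewer than $2^{n+1}$ such concepts. Since $K(\chi_z)\le|z|+O(1)$, Theorem \ref{th:lower}, applied at an even length $n-O(1)$, gives $\Omega(2^n)$ of them that need $\Omega(2^{n/2})$ examples of that length. \qed
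\end{proof}

For teaching size, an upper bound needs one more parameter. Let $r(c)$ be the least $r$ such that the table of $c$ on $D_r$ is a witness set. For Boolean $c$, Theorem \ref{th:upper} gives
\[
r(c)\le\TS(c)=O\bigl((r(c)+1)\,2^{K(c)/2}\bigr).
\]
No computable function of $K(c)$ bounds $r(c)$. Indeed, if $g$ is computable and increasing, the concepts ``$|x|\ge g(i)$'' have complexity $O(\log i)$. All but finitely many come after the zero function, and so need a positive example.

\section{Conditional teaching: the limits of interposition}\label{sec:conditional}

Adding a library, or changing the language, raises Kolmogorov complexity by at most a constant. Teaching is more fragile: a primitive that imitates the target on all small example sets forces the teacher to use a larger one \cite{conditional}. In view of Theorem \ref{th:lower}, one might fear that a primitive could also surround an easy concept with exponentially many near copies, each needing its own example.

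We show that this does not happen when the first program of the concept is time-bounded. The idea is that such a configuration can be found by exhaustive search, so it would already have been an obstacle without the library. Covering arguments of this kind are familiar in algorithmic statistics \cite{vv}.

\begin{theorem}\label{th:interposition}
Let $L$ and $L'$ be optimal languages and $t$ a total computable function. There is a constant $A$ with the following property. Let $c$ be a concept whose first program $p_c$ in $L$ halts within $t(\ell(p_c)+|x|)$ steps on every input $x$. Then, for every library $B$ of $k$ primitives,
\[
\TD_{L'}(c|B)\le\bigl(\Gamma(k)\,(\TS_L(c)+2)\bigr)^A.
\]
\end{theorem}
\begin{proof}
Let $S$ be a witness set of least size for $c$ in $L$. Put $n=\ell(p_c)$ and $n'=K_{L'}(c|B)$. A lookup program for $S$ shows that $n\le\delta(S)+O(1)$, and optimality gives $n'\le n+O(1)$. Let $s=\max\{\delta(S),n,n',2\}$. Then $S$ has at most $s$ examples, all with inputs in $D_s$.

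Let $G$ be the set of programs $p$ of $L$, of length at most $n$, that halt within $t(\ell(p)+|x|)$ steps on every $x\in D_s$. Let $Z$ be the finite set of their outputs on $D_s$. A {\em cover} of $F\subseteq G$ is a set $Y$ of functions $D_s\to Z$ such that, for each $p\in F$ and each set of at most $s$ inputs in $D_s$, some member of $Y$ agrees with $p$ on those inputs.

\smallskip\noindent\textbf{1st step: discarding programs that are hard to teach in $L$.}
For a positive integer $\eta$, call a nonempty $F$ {\em cheap} if it has a cover of size at most $2^{-\eta}|F|$. Starting from $G$, repeatedly delete the first cheap subset of what remains, and record its first cover of that size. Stop when the remainder $G_0$ has no cheap subset. The whole process is computable from $n,s,\eta$.

At most $2^{n+1-\eta}$ functions are recorded. Each is therefore computed on $D_s$ by a program of $L$ of length at most $n-\eta+O(\log s+\log\eta)$. Choose $\eta=O(\log s)$ so that this is less than $n$. No program shorter than $n$ is compatible with $S$, so no recorded function is. Hence $p_c$ was not deleted, and $p_c\in G_0$.

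\smallskip\noindent\textbf{2nd step: greedy teaching in $L'_B$.}
Let $M=2^{n'+1}$ and $T=2^\theta$, with the positive integer $\theta$ chosen below. Let $R$ be the set of unrefuted predecessors of the first program for $c$ in $L'_B$. While $|R|>T$ and some example of $c$ refutes at least a fraction $1/(2s)$ of $R$, give that example. This takes $O(s\log M)=O(s^2)$ examples. If it ends with $|R|\le T$, then $T$ further examples complete a witness set. We show that, for a suitable $\theta=O(\log s+\log\Gamma(k))$, it cannot end in any other way. This proves the theorem.

\smallskip\noindent\textbf{3rd step: compressing $c$ if the greedy teacher is stuck.}
Let $F$ be the set of those $p\in G_0$ for which there is a set $R_p$ of more than $T$ programs of $L'_B$, of length at most $n'$, with this property: on each $x\in D_s$, at least a fraction $1-1/(2s)$ of $R_p$ outputs $p(x)$. If the teacher is stuck with $|R|>T$, then $p_c\in F$ and $T<M$.

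Consider a pair formed by some $p\in F$ and a set of at most $s$ inputs in $D_s$. At least $T/2$ members of $R_p$ agree with $p$ on all these inputs. There are at most $2^{(s+1)^2}$ pairs. Draw $\lceil2(s+1)^2M/T\rceil$ programs of length at most $n'$ uniformly and independently. The probability that none serves a given pair is at most $\exp(-(s+1)^2)$, so some draw serves all the pairs. Restrict its programs to $D_s$, and replace values that are undefined or outside $Z$ by a fixed element of $Z$. This gives a cover of $F$. Since $F\subseteq G_0$ is not cheap,
\[
|F|<2^\eta\cdot3(s+1)^2M/T.
\]
An interpreter with access to $B$ can enumerate $F$ from $n,n',s,\eta,\theta$, and run the program found at a given position. Thus
\[
n'=K_{L'}(c|B)\le n'-\theta+O(\log s+\log\theta+\log\Gamma(k)).
\]
This is false when $\theta$ is a large enough multiple of $\log s+\log\Gamma(k)$. \qed
\end{proof}

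With $B$ empty, Theorem \ref{th:interposition} is an invariance result: for these concepts, a small teaching size in one optimal language gives a small teaching dimension in all of them. With $L'=L$, it says that a library of fixed size may force the teacher to use {\em long} examples, but only polynomially many.

\section{Minimal truthful curricula}\label{sec:curricula}

If the intermediate concepts of a curriculum are unrestricted, two lessons and $O(1)$ examples teach any total concept $c$. The first lesson is one example whose output is a program for $c$. Given the resulting primitive, $c$ has complexity $O(1)$. This teacher simply dictates the answer, which is the kind of coding trick that teaching models try to exclude \cite{goldman}. We therefore allow only examples of the target itself.

\begin{definition}
Let $c$ be a total concept and $r\in\mathbb N\cup\{\infty\}$. A {\em truthful curriculum} for $c$ on $D_r$ is a sequence of {\em lessons} $S_1,\dots,S_k$, each a set of examples of $c$ with inputs in $D_r$, such that the last of the programs
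\[
h_j=\Phi(S_j\,|\,h_1,\dots,h_{j-1}),\qquad j=1,\dots,k,
\]
agrees with $c$ on $D_r$.
\end{definition}

For $r=\infty$ this is a branch $c_1\to\dots\to c_k=c$, as in \cite{conditional}, where $c_j$ is the possibly partial concept computed by $h_j$ and $S_j$ is its witness set. A finite $r$ lets us control the teaching size as well, since each Boolean example then costs $O(r+1)$ bits.

\subsection{What one lesson can convey}

A truthful lesson of $m$ examples conveys at most about $2\log m$ bits on a point concept. The proof uses fingerprints modulo a prime \cite{karp}.

\begin{theorem}\label{th:currlower}
There is a constant $A$ such that, for all $n\ge2$, $1\le k\le n$ and $r\ge n$, the following holds for at least half of the strings $z\in\{0,1\}^n$. Every truthful curriculum for $\chi_z$ on $D_r$ with at most $k$ lessons has a lesson with at least $2^{n/(2k)}/n^A$ examples.
\end{theorem}
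\begin{proof}
Let $1\le m\le2^n$, and let $S$ consist of at most $m$ examples of $\chi_z$. Read strings of length $n$ as integers. The product of $|z-x|$, over the inputs $x\ne z$ of length $n$ in $S$, is less than $2^{nm}$. So one of the first $nm$ primes, say $\pi$, does not divide it. By Chebyshev's bound, $\pi=O(nm\log(nm))=O(n^2m)$.

The function ``$|x|=n$ and $x\equiv z\pmod\pi$'' is compatible with $S$. It is described by $n$, the length of $\pi$, and the two numbers $\pi$ and $z\bmod\pi$ written with that length. Hence, whatever the library, $\Phi(S|B)$ has length at most $2\log m+O(\log n)$.

The sequence $h_1,h_2,\dots$ determines the final concept. So the curricula with at most $k$ lessons, each of at most $m$ examples, capture at most $(n^{A'}m^2)^k$ strings $z$, for a constant $A'$. If $m\le2^{n/(2k)}/n^A$ and $A$ is large enough, this is at most $2^{n-1}$. Take $m=\lfloor2^{n/(2k)}/n^A\rfloor$. If this is $0$, observe instead that empty lessons capture at most $k\le2^{n-1}$ strings. \qed
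\end{proof}

For $k=1$, this argument also applies to languages that are not optimal. If a string of $b$ bits can be written into a program with $O(b)$ bits, the fingerprint program has length $O(\log m+\log n)$, and half of the point concepts still need $2^{\Omega(n)}$ examples.

\subsection{Storing progress in the library: traps}

A {\em computable family} is a collection $(c_d)_{d\in\Sigma}$ of Boolean concepts such that $(d,x)\mapsto c_d(x)$ is computable. The point concepts form one. So do the programs of $L$ run under any fixed computable time bound, with output $0$ whenever they fail to return a bit in time.

To match Theorem \ref{th:currlower} we must overcome a difficulty. The teacher cannot choose the intermediate concepts. It can make the learner's program right on chosen inputs, but elsewhere that program may be right, wrong or undefined. Progress has to be stored in a form that survives all three possibilities.

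Fix a computable family and a length $n$. View Boolean functions as sequences of values on $x_0,x_1,\dots$, ordered lexicographically. Let
\[
g_0\le g_1\le\dots\le g_{W-1},\qquad W=2^{n+1}-1,
\]
be the concepts $c_d$ with $|d|\le n$, sorted with repetitions. For $i\ge W$, let $g_i$ be the constant $1$. The function $g_i$ is computable from $n$ and $i$: for $i<W$, its first $N$ values are found by sorting the $W$ prefixes of length $N$.

\begin{definition}
An example set $E$ with outputs in $\{0,1\}$ is a {\em trap} for $(a,b)$ if every function $\Sigma\to\{0,1\}$ that agrees with $E$ lies strictly between $g_a$ and $g_b$.
\end{definition}

Suppose that $g_a<g_b$ and that they first differ at $x_u$. For a bit $\beta$, let $q_{a,b,\beta}$ be the function that agrees with both before $x_u$, equals $\beta$ at $x_u$, and equals $1-\beta$ after $x_u$. It is computable from $n,a,b,\beta$.

\begin{lemma}\label{lem:trap}
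Traps have the following properties.
\begin{enumerate}
\item If $E$ is a trap for $(a,b)$, this can be confirmed in finite time from $n,a,b,E$.
\item If $b\le a'$, every trap for $(a,b)$ contradicts every trap for $(a',b')$.
\item If $g_a<c<g_b$, there are a bit $\beta$ and a trap $E$ for $(a,b)$ whose examples are examples of both $c$ and $q_{a,b,\beta}$. If $c$ differs on $D_r$ from each of $g_a$ and $g_b$, the inputs of $E$ lie in $D_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $E^0$ and $E^1$ extend $E$ by zeros and by ones. They are the least and the greatest functions that agree with $E$. So $E$ is a trap exactly when $g_a<E^0$ and $E^1<g_b$. A strict inequality is confirmed by finding the first difference.

(2) A function $g$ that agreed with both traps would satisfy $g<g_b\le g_{a'}<g$.

(3) The concept $c$ agrees with $g_a$ and $g_b$ before $x_u$. Let $\beta=c(x_u)$. Let $x_y$ be the first input at which $c$ differs from $g_a$ if $\beta=0$, or from $g_b$ if $\beta=1$. Then $y>u$ and $c(x_y)=1-\beta$. Let $E$ consist of the examples of $c$ at $x_0,\dots,x_u$, together with those at $x_{u+1},\dots,x_y$ that have output $1-\beta$. All are examples of $q_{a,b,\beta}$. Under the additional hypothesis, $x_y$ and all earlier inputs lie in $D_r$.

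If $\beta=0$, then $E^0$ agrees with $c$ up to and including $x_y$, so $g_a<E^0$. Also, $E^1$ first differs from $g_b$ at $x_u$, where it is $0$, so $E^1<g_b$. The case $\beta=1$ is symmetric. \qed
\end{proof}

\subsection{A curriculum that meets the bound}

The curriculum searches for the position of the target in the sorted list. Each lesson traps the learner's program in a shorter interval. The next lesson builds on that interval, which can be recovered from the behaviour of the new primitive.

\begin{theorem}\label{th:currupper}
For every computable family $(c_d)$ there is a constant $A$ with the following property. Let $n\ge2$, $|d|\le n$, $1\le k\le n$ and $r\in\mathbb N\cup\{\infty\}$. Then $c_d$ has a truthful curriculum on $D_r$ with at most $k$ lessons, whose total number of examples is at most
\[
n^A\cdot\min\bigl\{\,2^{n/(2k)}+\Gamma(k)^A,\ \ 2^{n/k}\,\bigr\}.
\]
\end{theorem}
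\begin{proof}
Write $c=c_d=g_{i^*}$ with $i^*<W$. Put $s=\lceil(n+1)/k\rceil$. For $j=0,\dots,k$, let
\[
w_j=2^{s(k-j)},\qquad a_j=w_j\lfloor i^*/w_j\rfloor,\qquad b_j=a_j+w_j.
\]
Then $a_0=0$, $a_k=i^*$ and $g_{a_j}\le c\le g_{b_j}$. Moreover, $a_j=a_{j-1}+v_jw_j$ for a digit $0\le v_j<2^s$. Let $J$ be the least $j\ge1$ such that $c$ agrees on $D_r$ with $g_{a_j}$ or with $g_{b_j}$. Clearly $J\le k$. We give $J$ lessons, and write $B_j=(h_1,\dots,h_j)$. For $1\le j<J$ we maintain the invariant
\begin{equation}\label{eq:invariant}
h_j\text{ is compatible with a trap for }(a_j,b_j).
\end{equation}

\noindent\textbf{1st step: reading the library.}
Suppose that \eqref{eq:invariant} holds for $j$. An interpreter that knows $n,k,j$ can recover $a_j$ from the single primitive $h_j$. It runs $h_j$ on all inputs in parallel, and searches for a multiple $a$ of $w_j$ and a finite set of observed examples that is a trap for $(a,a+w_j)$. By \eqref{eq:invariant} and Lemma \ref{lem:trap}(1), the search ends. Two example sets compatible with $h_j$ cannot contradict each other, so Lemma \ref{lem:trap}(2) gives $a=a_j$.

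Consequently, at the start of lesson $j$, the numbers $a_j$ and $b_j$ can be computed from $n,k,j,v_j$ and at most one primitive. No primitive is needed when $j=1$. Thus $g_{a_j}$, $g_{b_j}$ and, if these differ, both functions $q_{a_j,b_j,\beta}$ have programs in $L_{B_{j-1}}$ of length at most
\begin{equation}\label{eq:short}
s+O(\log n).
\end{equation}

\noindent\textbf{2nd step: lesson $j<J$.}
Here $c$ differs on $D_r$ from both $g_{a_j}$ and $g_{b_j}$, so it lies strictly between them. Take $E$ and $\beta$ from Lemma \ref{lem:trap}(3). Let $h_j=\Phi(E|B_{j-1})$, $\ell=\ell(h_j)$ and $M=2^{\ell+1}$. Then \eqref{eq:invariant} holds. Since $q_{a_j,b_j,\beta}$ is compatible with $E$, the bound \eqref{eq:short} gives $\ell\le s+O(\log n)$.

Let $S_j$ be a smallest subset of $E$ with $\Phi(S_j|B_{j-1})=h_j$. By Lemma \ref{lem:thin},
\[
|S_j|<M\le n^{O(1)}2^{n/k}.
\]
If $E$ has no $\ell$-crowd in $L_{B_{j-1}}$, the same lemma gives
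\[
|S_j|\le18\sqrt M\le n^{O(1)}2^{n/(2k)}.
\]

Suppose that $E$ does have an $\ell$-crowd. Let $I$ be the set of multiples $a$ of $w_j$ such that some trap for $(a,a+w_j)$ has an $\ell$-crowd. Then $a_j\in I$. Traps for distinct multiples contradict each other, so $|I|\le8\sqrt M$ by Lemma \ref{lem:few}. An interpreter with access to all of $B_{j-1}$ can enumerate $I$ from $n,k,j,\ell$. Given also $\beta$ and the position of $a_j$ in this enumeration, it computes $q_{a_j,b_j,\beta}$. By the minimality of $h_j$,
\[
\ell\le\ell/2+O(\log n)+O(\log\Gamma(k)).
\]
In this case, therefore, $|S_j|<2^{\ell+1}\le(n\Gamma(k))^{O(1)}$.

\smallskip\noindent\textbf{3rd step: the last lesson.}
By \eqref{eq:short}, some program of $L_{B_{J-1}}$ of length at most $s+O(\log n)$ agrees with $c$ on $D_r$. If $r$ is finite, let $E$ be the table of $c$ on $D_r$. If $r=\infty$, let $E$ be a table of $c$ that is a witness set given $B_{J-1}$. In both cases $\Phi(E|B_{J-1})$ agrees with $c$ on $D_r$ and has length at most $s+O(\log n)$. Let $S_J$ be a smallest subset of $E$ that yields the same program. Lemma \ref{lem:thin} bounds $|S_J|$ by $n^{O(1)}2^{n/k}$, and Theorem \ref{th:upper} bounds it by $n^{O(1)}2^{n/(2k)}+\Gamma(k)^{O(1)}$.

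Adding the bounds for the $J\le n$ lessons proves the theorem. \qed
\end{proof}

\begin{corollary}\label{cor:curricula}
Take a computable family in which every $\chi_z$ has a description of length at most $|z|+O(1)$. Let $C(n,k)$ be the least number of examples that suffices to teach each $c_d$ with $|d|\le n$ on $\Sigma$, by a truthful curriculum of at most $k$ lessons. There is $\varepsilon>0$ such that
\[
\log C(n,k)=\frac n{2k}\pm O(\log n)\qquad\text{for }1\le k\le\varepsilon\sqrt{n/\log n}.
\]
Moreover, $C(n,k(n))$ is polynomially bounded if and only if $k(n)=\Omega(n/\log n)$.
\end{corollary}
\begin{proof}
In the stated range, $\Gamma(k)^A\le2^{n/(2k)}$ if $\varepsilon$ is small enough. Both claims now follow from Theorems \ref{th:currlower} and \ref{th:currupper}, since $C(n,k)$ does not increase with $k$. \qed
\end{proof}

The saving also holds in bits. Suppose that $n$ is even and that $\chi_z$ is to be taught on $D_n$. For at least half of the strings $z\in\{0,1\}^n$, the best single lesson has size $\Theta(n2^{n/2})$, by Theorems \ref{th:upper} and \ref{th:lower}. A truthful curriculum achieves total size $n^{O(1)}$.

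The term $\Gamma(k)^A$ comes only from the cost of writing $k$ static calls. If a program can address the whole library at a cost of $O(\log(k+2))$ bits, the same proof makes this term polynomial in $k$. The formula of Corollary \ref{cor:curricula} then holds for all $k\le n$.

\subsection{Curricula with plain calls}\label{sec:plain}

The first step above runs a partial primitive on many inputs in parallel. The exponential saving does not depend on this ability. The following construction, based on the halving algorithm \cite{barzdin}, relies on a primitive only where it is known to be right.

\begin{proposition}\label{prop:plain}
Suppose that Definition \ref{def:optimal} holds only for interpreters that make plain calls. In every computable family, each $c_d$ with $|d|\le n$ has, for every $r$, a truthful curriculum on $D_r$ with $O(n^2)$ lessons and $n^{O(1)}$ examples.
\end{proposition}
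\begin{proof}
Let $c=c_d$. Predict the values at $x_0,x_1,\dots$ in turn, by the majority of the descriptions of length at most $n$ that fit all earlier values. Ties go to $0$. Each mistake at least halves the number of such descriptions. So, when the earlier values are those of $c$, the mistakes in $D_r$ occur at inputs $y_1,\dots,y_m$ with $m\le n$. Let $E_i$ be the table of $c$ up to and including $y_i$, with $E_0$ empty. Let $f_i$ extend $E_i$ by always following the prediction. Then $f_i$ first differs from $c$ at $y_{i+1}$ when $i<m$, and $f_m$ agrees with $c$ on $D_r$.

Given $n$, $i$ and a primitive compatible with $E_i$, an interpreter recovers $E_i$ by reading the primitive until the $i$-th mistake. It can then compute $f_i$. Call an input after $E_i$ {\em disputed} if the descriptions that fit all earlier values of $f_i$ disagree on it. Each disputed input eliminates a description, so these inputs can be numbered in order with $(n+1)$-bit numbers. For $i<m$, the input $y_{i+1}$ is disputed. Let $v$ be its number.

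For $j=0,\dots,n+1$, obtain $E_{i,j}$ from $E_{i+1}$ by removing the disputed inputs, other than $y_{i+1}$, whose numbers share their first $j$ bits with $v$. Then $E_i\subseteq E_{i,j}$ and $E_{i,n+1}=E_{i+1}$. The function obtained from $f_i$ by flipping every disputed value is compatible with $E_{i,0}$. For $j\ge1$, let $h$ be a primitive compatible with $E_{i,j-1}$. Consider the function that follows $f_i$ on disputed inputs whose number differs from $v$ in bit $j$, and calls $h$ on all other inputs. It is compatible with $E_{i,j}$.

Go through the sets $E_{i,j}$ in order, one per lesson. There are $O(n^2)$ of them. At each lesson, the function just described needs at most the latest primitive, the numbers $n,i,j$ and one bit. So the first program compatible with $E_{i,j}$ has length $O(\log n)$. By the first claim of Lemma \ref{lem:thin}, a subset of $n^{O(1)}$ examples makes the learner return it. At the end, $f_m$ has a program of length $O(\log n)$. One more lesson of $n^{O(1)}$ examples then teaches $c$ on $D_r$, by the same claim. \qed
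\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

For a learner that prefers short programs, $m$ well-chosen examples are worth about $2\log m$ bits of program in the worst case. This rate gives the cost $2^{n/2}$ of a single lesson. A library lets the bits from successive lessons add up, which gives the cost $2^{n/(2k)}$ of $k$ lessons. Curricula can thus save an exponential amount even when every example concerns the final target, while the harm done by interposition is polynomially bounded in the sense of Theorem \ref{th:interposition}.

Several cases remain open. Our upper bounds concern total targets. For partial targets, examples may assert that a program does not halt, and crowds can no longer be confirmed in finite time. The curriculum bounds concern Boolean concepts in a computable family, with constants that depend on the family. With static calls and $k$ between $\sqrt{n/\log n}$ and $n/\log n$, we know the exponent only up to a factor of two. With plain calls we have the polynomial bound, but not the exact trade-off. Finally, the short programs in our upper bounds can be slow, so the learner's time bound must be large. It would be valuable to know whether the square-root law holds for a learner restricted to polynomial-time programs.

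\end{document}
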